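# The Pseudo-Greedy Bound in Problems of Maximum Coverage under a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hochbaum and Pathria showed that, if a best single subset can be found to within a factor β, then k subsets can be selected that cover a fraction $\alpha_k(\beta)=1-(1-\beta/k)^k>1-e^{-\beta}$ of the optimal weight. They proposed for further study the version with costs and a budget. We extend their bound to that version. The subsets come from L classes, possibly of exponential size. Each class has its own cost per subset, may be used any number of times, and is accessible only through a routine that finds a β-approximately heaviest member for any nonnegative weights. For fixed β and δ > 0, we give a randomized algorithm, polynomial in L and the rest of the input, that never exceeds the budget and achieves the ratio $\alpha_k(\beta)-\delta/k$. Here k is the number of subsets in a smallest optimal solution. For small δ the ratio exceeds $1-e^{-\beta}$. To our knowledge, earlier methods reach this factor only for explicitly listed subsets, and otherwise come within ε of it in time exponential in 1/ε. We also show that, for fixed k ≥ 2, subexponentially many calls cannot improve on $\alpha_k(\beta)$ by any constant.

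## INTRODUCTION

In many covering problems the admissible subsets are defined by a structural condition and are too numerous to list. They may be the cuts of a graph, the loads of a vehicle, or the schedules of a machine. The main theorem of Hochbaum and Pathria [8] applies to all such problems, because their pseudo-greedy algorithm needs only a β-approximation routine for choosing one subset. After k stages it achieves the ratio

$$\alpha_k(\beta)=1-(1-\beta/k)^k>1-e^{-\beta}.$$

The theorem assumes that all subsets cost the same. The purpose of this paper is to remove that assumption while keeping the ratio $1-e^{-\beta}$, together with all but an arbitrarily small fraction of the margin by which $\alpha_k(\beta)$ exceeds it. We study the following problem.

INSTANCE: A set U of n elements with weights $w(u)\ge0$, classes $\mathcal R_1,\dots,\mathcal R_L$ of subsets of U, a positive cost for each class, and a budget B. All numbers are rational.

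OPTIMIZATION PROBLEM: Select members of the classes, paying for each the cost of its class, so that the total paid is at most B and the weight of their union is as large as possible.

As in [8], each class is closed under taking subsets. It is given by an *oracle* that, for any nonnegative weights on U, returns a member of at least β times the maximum weight. Here $\beta\in(0,1]$ is a fixed rational, and a call counts as one step. The problem of [8] is the case L = 1.

For explicitly listed subsets, Khuller, Moss, and Naor [9] obtained the ratio $1-1/e$ under a budget (see also [1, 16]), and Feige [5] showed that no larger constant is possible unless P = NP. These algorithms enumerate a few subsets of an optimal solution, which an oracle does not permit. For implicitly given subsets, greedy methods yield smaller factors, such as $\frac12(1-e^{-\beta})$; see [3, 4] for results of this type.

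When the class of every stage is prescribed, the methods of Fleischer et al. [6] and Calinescu et al. [2] come arbitrarily close to $1-e^{-\beta}$. They can be combined with enumeration of a few *costs*, much as Schwartz, Singh, and Yazdanbod [13] do for switch scheduling. This gives $1-e^{-\beta}-\varepsilon$ at the price of a factor $L^{O(1/\varepsilon)}$ in the running time, and it is the strongest earlier approach that we know. To reach $1-e^{-\beta}$ in this way takes $L^{\Theta(k)}$ guesses.

We obtain $\alpha_k(\beta)-\delta/k$ in randomized polynomial time for every fixed δ > 0. The difficulty is that the available margin is small:

$$\frac{\beta^2}{8k}\le\alpha_k(\beta)-(1-e^{-\beta})\le\frac1k. \tag{1}$$

Discarding even one subset to restore feasibility can therefore lose too much. We arrange instead that rounding wastes, on average, only a small fraction of the cost of one subset. To do this we control the costs modulo the cost of a typical subset, an idea related to Gomory's group relaxation [7].

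The improvement on [8] lies in the generality of the bound. For equal costs the ratio cannot be raised by a constant (Theorem 2), and for explicitly listed subsets we claim nothing new. Unlike the algorithm of [8], ours calls the oracles with modified weights. The degree of its running time depends on β and δ and is very large.

Section 1 gives the algorithm and its analysis, and Section 2 describes applications. Section 3 proves tightness and treats costs attached to individual subsets. Section 4 is a summary.

## 1. AN ALGORITHM FOR THE BUDGETED PROBLEM

Let OPT > 0 be the optimal value. Delete the classes that cost more than B. Then delete the elements that lie in no member, which the oracles identify when given indicator weights. Now $w(U)\le n\,\mathrm{OPT}$.

Fix an optimal solution $C_1,\dots,C_k$ with as few subsets as possible, with costs $c_1\ge\dots\ge c_k$, and put $c_{k+1}=0$. We may take the subsets disjoint, so $k\le n$. By trying the budgets $B,B/2,B/4,\dots$ and rescaling, we may assume that the budget is 1 and that $\frac12<\sum_jc_j\le1$.

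We write $\alpha_k$ for $\alpha_k(\beta)$. The two sides of (1) follow from

$$(1-\beta/k)^k\le e^{-\beta-\beta^2/2k}\qquad\text{and}\qquad e^{-\beta}-(1-\beta/k)^k\le k(e^{-\beta/k}-1+\beta/k).$$

The scale of a typical cost is

$$\sigma=\max_j\,jc_j^2,$$

and K denotes an index attaining this maximum. Since $c_j\le\sqrt{\sigma/j}$,

$$c_1+\dots+c_r\le2\sqrt{\sigma r}\quad\text{for all }r\le k,\qquad\text{and so}\qquad\sigma\ge\frac1{16k}. \tag{2}$$

The algorithm is outlined in Figure 1. Its parts are described in the next three subsections.

```
for each trial budget and each candidate plan do
    compute a fractional solution x for the plan
    round x repeatedly, by the procedures belonging to the plan
    discard any result that exceeds the budget
end
output the best remaining solution
```

**Figure 1.** Covering under a budget.

### 1.1. Plans and Fractional Solutions

A *plan* partitions $\{1,\dots,k\}$ into *groups*, none of which contains both an index $j\le K$ and an index $j>K$. It assigns to each group G a set of *permitted* classes. These include the class of $C_j$ for every $j\in G$, and their costs lie between $\min_{j\in G}c_j$ and $\max_{j\in G}c_j$. To *fix* an index j is to make it a group by itself, with only the class of $C_j$ permitted.

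The plan has a variable $z_{G,\ell}\ge0$ for each group G and permitted class ℓ. It requires that $\sum_\ell z_{G,\ell}=|G|$ and that the total cost be at most 1. It may impose further linear constraints, provided that the class counts of the optimal solution satisfy them.

A plan is *short* if it is specified by a bounded number of classes and of integers of magnitude O(n). All our plans are short, so polynomially many candidates include the correct one. We analyze only the correct candidate. A run on another candidate is abandoned if it breaks down or exceeds the time bound.

A *fractional solution* x is a list of entries, each consisting of a group, a permitted class, a member of that class, and a nonnegative mass. The mass totals $z_{G,\ell}$ must satisfy the plan. Let $y(u)$ be the total mass of the entries containing u, and put

$$a(x)=\sum_uw(u)y(u),\qquad V=a(x)/\beta.$$

A *part* of x is obtained by reducing masses. We use $a(\cdot)$ for parts as well.

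LEMMA 1: For any plan and any ε > 0, a fractional solution with $y(u)\le\beta$ for all u and $V\ge(1-\varepsilon)\mathrm{OPT}$ can be found in time polynomial in the size of the instance and the plan and in 1/ε.

PROOF: Given $\xi\in[0,1]^U$, call every oracle with the weights $w(u)\xi(u)$. By linear programming, put masses on the answers so as to satisfy the plan and maximize $\sum_uw(u)\xi(u)y(u)$. The optimal class counts are one choice, so the maximum is at least $\beta\sum_j\sum_{u\in C_j}w(u)\xi(u)$. Hence

$$\sum_uw(u)\bigl[\beta+\xi(u)(y(u)-\beta)\bigr]\ge\beta\,\mathrm{OPT}.$$

Do this for T rounds. After each round, subtract $(y(u)-\beta)/(n\sqrt T)$ from $\xi(u)$ and project onto [0,1]. Let $\bar y$ belong to the average of the T fractional solutions. Since $|y(u)-\beta|\le n$, the regret bound for projected gradient descent [17] shows that the average of $\xi(u)(y(u)-\beta)$ is at most $\min\{0,\bar y(u)-\beta\}+n/\sqrt T$. Therefore

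$$\sum_uw(u)\min\{\beta,\bar y(u)\}\ge\bigl(\beta-n^2/\sqrt T\bigr)\mathrm{OPT}.$$

Take $\sqrt T=\lceil n^2/(\beta\varepsilon)\rceil$. Finally, whenever $\bar y(u)>\beta$, delete u from entries of total mass $\bar y(u)-\beta$, splitting one entry if necessary. □

From now on, x is the fractional solution supplied by Lemma 1.

### 1.2. The Surplus of Independent Selection

A *slot* is a collection of entries of total mass 1, regarded as a probability distribution. *Sorted rounding*, which follows Shmoys and Tardos [14], sorts entries of integral total mass by cost, cuts them into consecutive slots, and draws independently from each slot. An entry may be split between slots.

Each draw exceeds the mean cost of its slot by at most the range of costs in that slot. The total cost therefore exceeds the fractional cost by at most the range of all the costs. If the total mass is not integral, we first pad with an empty entry of cost zero. The excess is then at most the largest cost.

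A *slotting* of x consists of functions $p_1,\dots,p_k:U\to[0,1]$ such that, for each group G, $\sum_{i\in G}p_i(u)$ is the mass of the entries of G that contain u. For example, we may cut each group into slots and let $p_i(u)$ be the probability that the draw from slot i contains u. Define

$$F=\sum_uw(u)\Bigl[1-\prod_i(1-p_i(u))\Bigr],\qquad S=F-(1-e^{-\beta})V,$$

$$q(u)=\sum_ip_i(u)^2,\qquad Q=\sum_uw(u)q(u),\qquad a_i=\sum_uw(u)p_i(u).$$

Thus F is the value of independent selection when the budget is ignored, and S is its *surplus*. Our aim is to meet the budget while giving up only a small fraction of S.

LEMMA 2: Every slotting satisfies $F\ge\alpha_kV$, $\;Q\le8S$, and $\sum_ia_i^2\le32VS$.

PROOF: Fix u and omit it from the notation. The inequality of the means and concavity on [0,β] give

$$1-\prod_i(1-p_i)\ge1-(1-y/k)^k\ge\alpha_ky/\beta,$$

which proves the first assertion. Next, $q\le y^2\le1$, and the second derivative of $1-e^{-y}$ is at most $-1/e$ on [0,β]. Hence

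$$1-\prod_i(1-p_i)\ge1-e^{-y-q/2}\ge1-e^{-y}+\frac q8\ge(1-e^{-\beta})\frac y\beta+\frac{y(\beta-y)+q}8.$$

With $P=\sum_uw(u)y(u)(\beta-y(u))$, this says that $P+Q\le8S$.

The elements with $y\ge\beta/2$ have total weight at most 2V. Write $a_i=a_i'+a_i''$, where $a_i'$ is their contribution. The Cauchy–Schwarz inequality gives $\sum_ia_i'^2\le2VQ$. The sum $\sum_ia_i''$ is at most βV and also at most $2P/\beta$, so $\sum_ia_i''^2\le2VP$. Thus $\sum_ia_i^2\le4V(P+Q)\le32VS$. □

The next lemma disposes of fractional solutions that spend the budget badly.

LEMMA 3: Let $x^-$ and $x^+$ be parts of x, and let $x'=x-x^-+x^+$. Suppose that the fractional cost of $x'$ plus the largest cost in its support is at most 1, and that

$$a(x^+)/8-a(x^-)\ge V/k.$$

Then sorted rounding of $x'$ meets the budget and has expected value at least $\alpha_kV$.

PROOF: The cost bound was noted above. An element contained in entries of total mass s is covered with probability at least $1-e^{-s}$. On [0,2] this function has slope between 1/8 and 1, and on [0,β] it is at least $(1-e^{-\beta})s/\beta$. The expected value is therefore at least $(1-e^{-\beta})V-a(x^-)+a(x^+)/8$. Now apply (1). □

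LEMMA 4: Let $k\ge(256/\beta)^2$. Either Lemma 3 yields a solution of expected value at least $\alpha_kV$, or every slotting has $S\ge2^{-19}\beta^2\sigma V$.

PROOF: Let $x^-$ consist of the entries of the groups within $\{1,\dots,K\}$. Put $s=Kc_K/4\le1/4$ and $x^+=s(x-x^-)$. The cost of $x'$ is at most $1-Kc_K+s$, and its largest cost is at most $c_{K+1}$. We have $c_{K+1}\le\frac34Kc_K$. This is clear for K ≥ 2, and for K = 1 it follows from $2c_2^2\le c_1^2$. So the cost condition of Lemma 3 holds.

Suppose that $a(x^-)\le s\beta V/32$. By (2), $s=\sqrt{K\sigma}/4\ge1/(16\sqrt k)$. Therefore

$$\frac{a(x^+)}8-a(x^-)\ge\frac{s\beta V}{16}\ge\frac{\beta V}{256\sqrt k}\ge\frac Vk,$$

and Lemma 3 applies. Otherwise, by Lemma 2,

$$32VS\ge\sum_{i\le K}a_i^2\ge\frac{a(x^-)^2}K\ge2^{-14}\beta^2\sigma V^2.\qquad\square$$

### 1.3. Rounding within the Budget

By Lemmas 2 and 4, we can afford a loss of $\eta(Q+\sigma V)$ for a small constant η. When σ is not small, enumeration of a few costs suffices.

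LEMMA 5: Fix $\eta,\sigma_0>0$, and let $M'=\lceil1/(\eta\sigma_0)\rceil$. If $\sigma\ge\sigma_0$ and $k>M'$, there is a short plan for which x has a slotting and a rounding that meets the budget and has expected value at least $F-\eta\sigma V$.

PROOF: Fix the indices $1,\dots,M'$. Divide the others into at most two groups according to whether $j\le K$, and permit all classes in the cost range of each group. Apply sorted rounding to every group, and use the resulting slotting. The budget is exceeded by at most $c_{M'+1}$.

Now omit the slot $i\le M'$ with the least $a_i$. This saves at least $c_{M'}$ in cost and loses at most $a_i\le V/M'\le\eta\sigma V$ in expected value. □

The remaining case is the central one.

LEMMA 6: For every η > 0 there is a $\sigma_0>0$, depending only on η and β, with the following property. If $\sigma<\sigma_0$, there is a short plan for which one of two statements holds:

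1. Lemma 3 yields a solution of expected value at least $\alpha_kV$.
2. x has a slotting and a polynomial-time rounding that meets the budget and has expected value at least $F-\eta(Q+\sigma V)$.

PROOF: Let H ≥ 2 and $M\ge2H^{10}/\beta$ be integers, to be chosen in this order. Put

$$D=H^3,\qquad m=H^7,\qquad\theta=H^{-5},\qquad\sigma_0=\frac1{256M}.$$

Then $16m\sigma\le1/(32D)$, $\sqrt\sigma\le1/(32D)$, and $c_{M+1}^2\le\sigma/M$. By (2), $k\ge16M\ge32D/\beta$. Below, $O(\cdot)$ hides absolute constants, and C denotes constants that depend only on H.

*The buffer.* We first find a group of nearly equal costs whose size can be varied to absorb fluctuations in the cost of the rest.

Fix the indices $1,\dots,M$. By (2), their total cost is at most 1/8. Fewer than $1/(64\sigma)$ indices have $c_j>8\sigma$, and by (2) these cost at most 1/4 in total. So the indices $j>M$ with $c_j\le8\sigma$ cost at least 1/8 in total.

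Sort these indices into 2D *cells*, according to whether $j\le K$ and to which of D equal subintervals of [0,8σ] contains $c_j$. Some cell has total cost at least 1/(16D). Fix its m cheapest and m dearest indices, which together cost at most $16m\sigma$. The rest of this cell is a group, called the *buffer*, and all classes in its cost range are permitted.

Let the buffer have N indices, total cost μ, least cost $g_0$, and greatest cost $g_0+\omega_0$. Let g be the least number $g_0+i\omega_0/N$, with $i\in\{0,\dots,N\}$, that is at least μ/N. Then

$$\frac1{32D}\le\mu\le Ng\le\mu+\omega_0,\qquad g\le8\sigma,\qquad N\ge2. \tag{3}$$

*The other groups.* The *residue* of a cost c is $c-g\lfloor c/g\rfloor$. Sort all indices not yet placed into 2D new cells, according to whether $j\le K$ and to which of D equal subintervals of [0,g) contains the residue of $c_j$. In each cell, fix the m indices of least residue and the m of greatest residue, or all indices if there are at most 2m. What remains of a cell, if anything, is an *ordinary* group. It permits the classes whose cost and residue both lie in the ranges spanned by the group.

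Let ω be the largest of $\omega_0$ and the lengths of the residue ranges of the ordinary groups. Then $\omega\le8\sigma/D$. In a cell attaining ω, match the m fixed indices at the upper end with the m at the lower end. For the rth pair,

$$(\text{cost of the upper index})-(\text{cost of the lower index})\in g\mathbb Z+\gamma_r,\qquad\omega\le\gamma_r\le8\sigma/D. \tag{4}$$

We complete the plan with three constraints.

(a) The cost of the buffer is at most Ng.

(b) The cost outside the buffer is at most $1-Ng+\omega$.

(c) The mass-weighted sum of $\lfloor c/g\rfloor$ outside the buffer equals its value in the optimal solution.

The optimal solution satisfies (a) and (b) by (3). The value in (c) is an integer no larger than $1/g\le32Dn$. Hence the plan is short.

*The value of the buffer.* Let $x^0$ be the buffer part of x, and $y^0(u)$ the mass of its entries containing u. Suppose that $a(x^0)\ge24Ng\beta V$, which forces $Ng\le1/24$. Take $x^+=x^0$ and $x^-=2Ng\,x$. Then $x'$ costs at most $1-Ng$, and its largest cost is at most $c_1\le\sqrt\sigma\le Ng$. Also $a(x^+)/8-a(x^-)\ge Ng\beta V\ge V/k$. So Lemma 3 applies. We may therefore assume that

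$$a(x^0)\le24Ng\beta V. \tag{5}$$

*The slots.* Each fixed index gives one slot, whose cost is not random. In an ordinary group we need slots that are narrow in both cost and residue. We obtain them from a space-filling curve, a device used for tours by Platzman and Bartholdi [12].

Represent each entry by a point of the unit square. Its first coordinate is the cost divided by $c_{M+1}$. Its second is the residue, less the least residue of the group, divided by ω (or 0 if ω = 0).

The Hilbert curve $\psi:[0,1]\to[0,1]^2$ maps adjacent intervals of the grid of mesh $4^{-i}$ onto adjacent squares of side $2^{-i}$. Consequently $\|\psi(s)-\psi(s')\|_\infty^2\le16|s-s'|$. Order the entries along this curve, which requires only subdividing until distinct points are separated, and cut them into consecutive slots.

The parameter intervals spanned by the slots of one group have total length at most 1. Let $d_i$ and $e_i$ be the lengths of the cost range and residue range of slot i. Summing over the at most 2D ordinary groups gives

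$$\sum_id_i^2\le32Dc_{M+1}^2,\qquad\sum_ie_i^2\le32D\omega^2. \tag{6}$$

These slots, together with $p_i=y^0/N$ for each of the N buffer indices, define the slotting.

*The rounding.* There are three steps.

1. With probability H/(H+1), make a *forward* switch: independently for each of the m pairs, with probability θ, replace the upper slot by a second copy of the lower slot. Otherwise make a *reverse* switch: independently for each pair, with probability Hθ, replace the lower slot by a second copy of the upper slot.
2. Draw independently from all slots outside the buffer. Let X be the cost drawn minus the fractional cost of x outside the buffer. Put $J=\lceil(X+2\omega)/g\rceil$.
3. If J > N, return the empty solution. Otherwise scale $x^0$ to mass N − J, apply sorted rounding to it, and return everything drawn.

By (a) and (b), the cost is at most

$$(1-Ng+\omega)+X+(N-J)g+\omega\le1.$$

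The forward switch creates a little room in the residues, and the rare reverse switch cancels its first-order effect on the value.

*The waste.* Put $Z=gJ$ and $\Lambda=Z-X$. Always $0\le\Lambda\le g+2\omega\le10\sigma$. We claim that

$$\mathbb E\Lambda=O(\sigma/H). \tag{7}$$

The reverse switch has probability less than 1/H, so we may condition on a forward switch. Let Ξ be the sum of the residues drawn from the ordinary slots, minus its mean. Let Γ be the sum of $\gamma_r$ over the switched pairs. By (c) and (4),

$$X\in g\mathbb Z+\Xi-\Gamma.$$

Consequently $\Lambda\le\Gamma-\Xi$ whenever $\Gamma-\Xi\ge2\omega$.

If ω = 0, this condition always holds. Suppose ω > 0. By (6), Ξ has variance at most $8H^3\omega^2$. The variable Γ/ω is at least the number of switched pairs, which is independent of Ξ and has mean $H^2$ and variance at most $H^2$. By Chebyshev's inequality, the condition fails with probability at most

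$$\frac{H^2+8H^3}{(H^2-2)^2}=O(1/H).$$

Finally, $\mathbb E\Gamma+\mathbb E|\Xi|\le(H^2+\sqrt{8H^3})\cdot8\sigma/H^3=O(\sigma/H)$. This proves (7).

*The coverage.* Fix u and omit it from the notation. Let I be the indicator that no subset drawn in step 2 contains u. Let $I_0$ be the product of $1-p_i$ over the slots outside the buffer, before any switch. Put

$$b=(1-y^0/N)^N,\qquad t=-\frac{\ln(1-y^0/N)}g\le\frac{2y^0}{Ng}\le64Dy.$$

The contribution of u to F is $w(u)(1-bI_0)$.

Condition on steps 1 and 2. If J ≤ N, the inequality of the means shows that u is missed with probability at most

$$I(1-y^0/N)^{N-J}=Ib\,e^{tZ}\le Ib(1+tZ)+2t^2Z^2,$$

where we used $tZ\le2$. If J > N, the probability is 1, and $1\le Ib(1+tZ)+(1-I)+y$. Taking expectations,

$$\Pr[u\text{ missed}]-bI_0\le b(\mathbb EI-I_0)+t\,|\mathbb E[IX]|+t\,\mathbb E\Lambda+2t^2\,\mathbb EZ^2+\mathbb E\bigl[(1-I+y)\mathbf 1_{J>N}\bigr]. \tag{8}$$

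We bound the five terms in order.

For the first term, let $p_r^+$ and $p_r^-$ be the probabilities that the upper and lower slots of pair r cover u. Put $\Delta_r=p_r^+-p_r^-$, so that $\sum_r\Delta_r^2\le q$. Let $\varphi_+(s)$ and $\varphi_-(s)$ be the values of $\mathbb EI$ when each pair is switched with probability s, forward and in reverse respectively. These are products of factors in [0,1], and pair r contributes, respectively,

$$(1-p_r^+)(1-p_r^-)+s\Delta_r(1-p_r^-)\qquad\text{and}\qquad(1-p_r^+)(1-p_r^-)-s\Delta_r(1-p_r^+).$$

Hence $\varphi_+'(0)+\varphi_-'(0)\le\sum_r\Delta_r^2\le q$, and $|\varphi_\pm''|\le(\sum_r|\Delta_r|)^2\le mq$ on [0,1]. Taylor's formula gives

$$\mathbb EI-I_0=\frac{H\varphi_+(\theta)+\varphi_-(H\theta)}{H+1}-I_0\le\theta q+H^2\theta^2mq\le\frac{2q}H.$$

For the second term, let τ be the outcome of step 1. Let $I_\tau$ and $X_\tau$ be the conditional means of I and X. The two kinds of switch cancel in expected cost, so $\mathbb EX_\tau=0$. Moreover, $|X_\tau|\le mc_{M+1}$ and $|I_\tau-I_0|\le\sum_r|\Delta_r|\le\sqrt{mq}$.

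Given τ, the draws are independent and only the ordinary slots have random costs. The conditional covariance of I and X is therefore at most $\sum_ip_id_i$ in absolute value. By (6) and the Cauchy–Schwarz inequality,

$$|\mathbb E[IX]|\le\bigl|\mathbb E[(I_\tau-I_0)X_\tau]\bigr|+\sum_ip_id_i\le C\sqrt{q\sigma/M}.$$

Since $t\le64Dy$ and $y\le1$, the second term of (8) is at most $C(q+\sigma y)/\sqrt M$.

For the third term, (5) gives $\sum_uw(u)t(u)\le48V$. By (7), its weighted sum over all elements is $O(\sigma V/H)$.

For the last two terms, condition on τ, and possibly also on the draw from any one slot. The conditional mean of X is at most $(m+1)c_{M+1}$ in absolute value, and its conditional variance is at most $\sum_id_i^2$. Also $\Lambda^2\le100\sigma^2\le\sigma/M$. So the conditional mean of $Z^2$ is at most $C\sigma/M$. This bounds the fourth term by $C\sigma y/M$.

The event J > N implies $Z>1/(32D)$, so its conditional probability is also at most $C\sigma/M$. Now 1 − I is at most the number of draws containing u, whose mean given τ is at most 2y. Summing over the draws bounds the fifth term by $C\sigma y/M$.

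Multiply (8) by $w(u)$ and sum over u. The expected value of the rounding is at least

$$F-\Bigl(O(1/H)+C/\sqrt M\Bigr)(Q+\sigma V).$$

Choose H, and then M, so that the coefficient is at most η. □

### 1.4. The Performance Guarantee

The lemmas combine to give our main result.

THEOREM 1: Fix β and $\delta\in(0,1]$. There is a randomized algorithm, polynomial in n, L, and the length of the numerical data, whose output always costs at most B. With probability at least $1-e^{-n}$, its value is at least

$$\Bigl(1-\Bigl(1-\frac\beta k\Bigr)^k-\frac\delta k\Bigr)\mathrm{OPT},$$

where k is the least number of subsets in an optimal solution.

PROOF: Choose η so that $\eta(8+2^{19}/\beta^2)\le\delta/3$. Take $\sigma_0$ from Lemma 6 and $M'$ from Lemma 5. Use $\varepsilon=\delta/(3n)$ in Lemma 1.

If $k\le\max\{M',(256/\beta)^2\}$, the plan that fixes every index is short. One draw from each group then meets the budget and has expected value $F\ge\alpha_kV$.

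Otherwise use the plan of Lemma 5 or Lemma 6, according to the size of σ. If the first alternative of Lemma 4 or Lemma 6 holds, we again have expected value at least $\alpha_kV$. If not, Lemmas 2 and 4 and inequality (1) show that the expected value is at least

$$F-\eta(Q+\sigma V)\ge F-\frac\delta3S=\Bigl(1-\frac\delta3\Bigr)F+\frac\delta3(1-e^{-\beta})V\ge\Bigl(\alpha_k-\frac\delta{3k}\Bigr)V.$$

In every case, one of the roundings tried has expected value at least $(\alpha_k-2\delta/(3k))\mathrm{OPT}$. Its value never exceeds OPT, so it reaches $(\alpha_k-\delta/k)\mathrm{OPT}$ with probability at least $\delta/(3n)$. It suffices to repeat each rounding $\lceil3n^2/\delta\rceil$ times. □

COROLLARY 1: For fixed β, the budgeted problem has a randomized polynomial-time approximation algorithm with ratio at least $1-e^{-\beta}+\beta^2/(16k)>1-e^{-\beta}$.

PROOF: Take $\delta=\beta^2/16$ and use (1). □

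## 2. APPLICATIONS

Theorem 1 applies whenever resources of several kinds are bought from a common budget and the weighted problem for a single resource has a constant-factor approximation. We give three examples modeled on the applications in [8]. In each, the number of kinds is part of the input and the classes may be exponentially large.

*Scheduling.* Jobs have weights and fixed time intervals. Each kind of machine has a rental price and a set of jobs that it can process. The best load for one machine is found exactly by dynamic programming. Corollary 1 therefore selects machines and schedules within the budget, with ratio greater than $1-1/e$.

*Circuit layout.* Nets in a channel are to be assigned to layers without crossings. Each kind of layer has a price and can carry certain nets. A heaviest noncrossing set of nets can be found by dynamic programming (see [15]), so the ratio again exceeds $1-1/e$.

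*Logistics.* Vehicles of several kinds have different prices and loading restrictions. If each single-vehicle problem has a β-approximation for arbitrary item weights, a fleet and its loads can be chosen with ratio greater than $1-e^{-\beta}$.

## 3. ADDITIONAL ANALYSIS

We first show that Theorem 1 is best possible up to the term δ/k. We then consider costs that are not given class by class.

### 3.1. Tightness of the Bound

The example in [8] limits the greedy algorithm only. The following bound holds for every algorithm that works through the oracle. It is in the tradition of the query bounds of Nemhauser and Wolsey [11], and uses a hidden random partition as in Mirrokni, Schapira, and Vondrák [10].

THEOREM 2: Fix k ≥ 2, β, and ε > 0. For arbitrarily large n there is a random instance with one class, unit cost, budget k, and OPT = n, with the following property. Any algorithm making $2^{o(n)}$ oracle calls finds a feasible solution of value greater than $(\alpha_k(\beta)+\varepsilon)n$ with probability o(1).

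PROOF: We may assume ε < 1. For an integer m, put $s=\lceil\beta m/k\rceil$. Label n elements of unit weight by the s-subsets of $\{1,\dots,m\}$, using each label equally often. Let $R_i$ consist of the elements whose label contains i. Any k of these sets cover at most a fraction $1-\binom{m-k}s/\binom ms$ of U. This tends to $\alpha_k$ as m grows, so we fix m to make it at most $\alpha_k+\varepsilon/2$.

Put $h=\lfloor\varepsilon n/(2k)\rfloor$. A *decoy* is the union of some $R_i$ with at most h further elements. Any k decoys cover at most $(\alpha_k+\varepsilon)n$ elements.

Assign the elements independently and uniformly to k parts $C_1,\dots,C_k$. The class consists of all subsets of decoys and all subsets of parts. The oracle returns a heaviest decoy, with ties broken by a fixed rule, unless that answer would violate its guarantee. In that case it returns a heaviest part.

Consider fixed query weights π. Let E consist of the h heaviest elements, and let t be the least weight in E. Averaging over i shows that some decoy has weight at least $\pi(E)+(\beta/k)\pi(U\setminus E)$.

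Put $\pi'=\min\{\pi,t\}$. By Hoeffding's inequality, except with probability $ke^{-h^2/(2n)}$, every part satisfies $\pi'(C_j)\le\pi'(U)/k+ht/2$. In that event, since k ≥ 2,

$$\pi(C_j)\le\pi(E)-ht+\pi'(C_j)\le\pi(E)+\pi(U\setminus E)/k,$$

and the oracle returns a decoy.

Now fix the random choices of the algorithm, and run it with a heaviest decoy as the answer to every call. Its queries and output are then independent of the partition. By the union bound, this run coincides with the true run with probability 1 − o(1).

An output subset contained in no decoy has more than h elements, so it lies within a part with probability at most $k^{-h}$. With probability 1 − o(1), therefore, the output is infeasible or consists of at most k subsets of decoys. □

### 3.2. Costs Attached to Individual Subsets

Suppose that there is a single family, closed under taking subsets, in which every nonempty member has its own positive cost and deleting elements never raises a cost. Suppose also that the oracle accepts a bound b and returns a β-approximately heaviest member among those of cost at most b.

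COROLLARY 2: In this setting, for fixed β, a randomized algorithm obtains value greater than $(1-e^{-\beta})\mathrm{OPT}$:

(i) at cost at most B, in time polynomial in the input size and B, if the costs are integers;

(ii) at cost at most $(1+\varepsilon)B$, in time polynomial in the input size and 1/ε, for arbitrary costs.

PROOF: Treat the members of cost at most b as a class of cost b. For (i), use $b=1,\dots,\lfloor B\rfloor$. For (ii), use the first $\lceil n/\varepsilon\rceil$ positive multiples of $\varepsilon B/n$, and the budget $(1+\varepsilon)B$. Some optimal solution has at most n subsets, so it remains feasible when its costs are rounded up. In both cases apply Corollary 1. □

## 4. SUMMARY

We have shown that the guarantee of Hochbaum and Pathria does not depend on equal costs. With a β-approximation oracle for each of L priced classes and β fixed, the ratio $\alpha_k(\beta)-\delta/k$ is attainable in randomized polynomial time under a strict budget. The term $\alpha_k(\beta)$ cannot be increased by a constant in this model.

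The algorithm is not a practical one, and a simple method with the same guarantee would be of interest. We also leave open whether the term δ/k can be removed, and whether part (i) of Corollary 2 can be achieved in time polynomial in log B.
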